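\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\title{A change of sign is enough:\\ a short proof that volatility promotes exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can be uncertain about a reward because the reward drifts (volatility) or because it is measured with noise (stochasticity). Piray recently proved that the Gittins exploration bonus of a Gaussian state-space bandit rises with the first and falls with the second. The stochasticity half is a one-paragraph argument due to Yao. The volatility half was proved by carrying convexity and two monotonicity properties through the Bellman equation. We replace that argument with a change of sign. When stopping rules are written in terms of standardized prediction errors, the average reward of each rule is the prior mean plus a weighted sum of the step sizes of the posterior mean. Negating one input of a rule negates one weight, so all weights may be taken nonnegative. The resulting formula gives the index decomposition, monotonicity in volatility, and monotonicity in the posterior variance together, without dynamic programming.
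\end{abstract}

\section{Introduction}

The value of exploring an uncertain option depends on where the uncertainty comes from. \citet{piray2026} made this precise for a bandit arm whose mean follows a Gaussian random walk and is observed in Gaussian noise. The Gittins index of such an arm is its current estimate plus an exploration bonus. At a fixed posterior variance, the bonus is nondecreasing in the variance of the walk's steps (volatility) and nonincreasing in the variance of the noise (stochasticity).

Most of the work in that theorem concerns volatility. The proof in \citep{piray2026} introduces a value function and its Bellman equation, shows by backward induction that the value is convex in the posterior mean, and uses Jensen's inequality to obtain monotonicity in the posterior variance. A further induction then follows volatility through the three places where it enters the recursion. We show that none of these steps is needed.

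The idea is to describe behavior in units that do not depend on the environment. Standardized prediction errors are independent standard normals for every arm, and the noise parameters determine only how far each error moves the posterior mean. A fixed stopping rule profits from the $k$th move in proportion to its size. If the constant of proportionality is negative, the rule is reacting to the $k$th error in the wrong direction, and reading that error with the opposite sign turns the loss into an equal gain. We may therefore restrict attention to rules that lose on no move. For these rules larger moves can only help, and volatility enlarges every move.

Our contributions are: (i) a formula for the bonus as a supremum of nonnegative weighted sums of step sizes; (ii) a resulting proof of the full theorem of \citep{piray2026} that works directly at the infinite horizon and whose only induction concerns the scalar Kalman variance; (iii) two by-products, strict monotonicity in volatility and the form of the bonus at the stationary variance. For stochasticity we keep the argument of \citet{yao2006}, which we write out but do not claim to improve.

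\section{Related work}

\paragraph{Monotonicity of the Gittins index.}
The closest work is \citet{piray2026}, whose Proposition~1, Theorems~2 and~3, and Lemma~4 we reprove; we know of no other proof of the volatility result. For arms without drift, \citet{yao2006} proved monotonicity in the observation variance by adding independent noise, and deduced monotonicity in the prior variance by rescaling. With drift, rescaling changes the prior variance and the volatility by the same factor, so it does not isolate either. \citet{liu2026} studies a different question about the two noise sources, namely whether a given reward process identifies them.

\paragraph{Comparison by backward induction.}
A standard way to show that dispersion raises the value of a sequential problem is to propagate convexity through a dynamic program. \citet{yu2011} does this for exponential-family bandits and \citet{pages2014} for optimal stopping of martingales, where symmetry of the noise also appears within the inductive step. The volatility proof in \citep{piray2026} is of this type. The method handles general convex payoffs. We can do without it because the payoff here is linear in the posterior means once the stopping rule is fixed.

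\paragraph{Innovations and sign symmetry.}
Both of our ingredients are classical. Replacing observations by prediction errors is the innovations approach to filtering \citep{kailath1968}, and the resulting random walk of posterior means is routinely used for Gaussian indices, for example by \citet{lattimore2015}. The principle that invariance under changes of sign yields coordinatewise monotonicity underlies the monotonicity of absolute norms \citep{bauer1961} and Kahane's contraction principle \citep[Chapter~4]{ledoux1991}. What we add is the observation that it applies to the index itself. The proofs use none of these results beyond the Kalman filter.

\section{Problem setting}
\label{sec:problem}

An arm has a latent state $x_n$ that starts at $x_0\sim\N(m,P)$ and moves by $\N(0,v)$ steps. Its rewards are $r_n=x_n+\epsilon_n$ for $n\ge1$, with $\epsilon_n\sim\N(0,s)$. The initial state, the steps, and the observation errors are mutually independent. We allow any $m\in\mathbb{R}$, $P\ge0$, volatility $v\ge0$, stochasticity $s>0$, and discount factor $\gamma\in(0,1)$.

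By the Kalman filter, the posterior of $x_k$ given $r_{1:k}$ is $\N(m_k,P_k)$, where $m_0=m$, $P_0=P$, and
\begin{equation}\label{eq:kalman}
  Q_k=P_{k-1}+v,\qquad
  P_k=\frac{sQ_k}{Q_k+s},\qquad
  m_k=m_{k-1}+\frac{Q_k}{Q_k+s}\,(r_k-m_{k-1}).
\end{equation}
The law of $r_k$ given $r_{1:k-1}$ is $\N(m_{k-1},Q_k+s)$. We define the \emph{standardized prediction errors} $Z_k$ and the deterministic \emph{step sizes} $\sigma_k$ by
\begin{equation}\label{eq:walk}
  Z_k=\frac{r_k-m_{k-1}}{\sqrt{Q_k+s}},\qquad
  \sigma_k=\frac{Q_k}{\sqrt{Q_k+s}},\qquad\text{so that}\qquad
  m_n=m+\sum_{k=1}^n\sigma_kZ_k .
\end{equation}

\section{Step sizes, signs, and the exploration bonus}
\label{sec:results}

We first express the index through the step sizes, and then treat the two noise sources in turn. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The bonus is a supremum of nonnegative weighted sums}

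In the retirement problem \citep{gittins1979}, an agent pulls the arm until a stopping time $T$ of the rewards and is paid $\lambda$ per period thereafter. The \emph{index} $\lambda(m,P,s,v,\gamma)$ is the least $\lambda$ for which
\begin{equation}\label{eq:retire}
  \frac{\lambda}{1-\gamma}
  =\sup_{T\ge0}\ \E\left[\sum_{n=1}^{T}\gamma^{n-1}r_n+\gamma^T\frac{\lambda}{1-\gamma}\right].
\end{equation}

It helps to separate a stopping time from the sequence it reads. A \emph{rule} is a Borel map $\tau:\mathbb{R}^{\mathbb{N}}\to\{1,2,\dots,\infty\}$ such that, for each $n$, whether $\tau(y)>n$ is determined by $y_1,\dots,y_n$. The stopping times $T\ge1$ of a random sequence $Y$ are exactly the variables $\tau(Y)$. For a sequence $Z$ of independent standard normals, define the \emph{weights} of a rule by
\begin{equation}\label{eq:weights}
  w_k(\tau)=
  \frac{\E\bigl[Z_k\sum_{n=k+1}^{\tau(Z)}\gamma^{n-1}\bigr]}
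       {\E\bigl[\sum_{n=1}^{\tau(Z)}\gamma^{n-1}\bigr]},\qquad k\ge1,
\end{equation}
with empty sums equal to zero. The weight $w_k$ measures the rule's tendency to stay longer after a favorable $k$th error. The weights do not involve $m$, $P$, $s$, or $v$.

\begin{proposition}[Index formula]\label{prop:formula}
The index satisfies $\lambda(m,P,s,v,\gamma)=m+B(P,s,v,\gamma)$, with exploration bonus
\begin{equation}\label{eq:formula}
  \boxed{\;B(P,s,v,\gamma)=\sup_\tau\ \sum_{k\ge1}|w_k(\tau)|\,\sigma_k\;}
\end{equation}
where the supremum is over all rules. In particular, $B=\lambda(0,P,s,v,\gamma)\ge0$.
\end{proposition}

Without the absolute values, \eqref{eq:formula} is the definition of the index rewritten using \eqref{eq:walk}. The absolute values cost nothing, because feeding a rule $-Z_k$ in place of $Z_k$ negates $w_k$ and leaves the other weights as they were.

\subsection{Stochasticity cannot raise the bonus}

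\begin{theorem}[Monotonicity in $s$; \citep{piray2026}]\label{thm:s}
If $s\le s'$, then $B(P,s',v,\gamma)\le B(P,s,v,\gamma)$.
\end{theorem}

This follows from Yao's observation that an agent with accurate observations can imitate one with inaccurate observations by corrupting its own data. The latent dynamics play no part in the argument.

\subsection{Volatility cannot lower the bonus}

\begin{theorem}[Monotonicity in $v$ and $P$; \citep{piray2026}]\label{thm:v}
If $v\le v'$ and $P\le P'$, then $B(P,s,v,\gamma)\le B(P',s,v',\gamma)$.
\end{theorem}

Every $\sigma_k$ grows with $v$ and with $P$, and every coefficient in \eqref{eq:formula} is nonnegative. The two parameters act through the same quantities, so $P$ needs no separate lemma. Looking more closely at the step sizes gives two further statements, which the theorems above do not rely on.

\begin{corollary}[Growth rate and stationary bonus]\label{cor:extra}
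\leavevmode
\begin{enumerate}
\item[(a)] The ratio $B(P,s,v,\gamma)/\sqrt{\max(P,s)+v}$ is nondecreasing in $v$, and $B$ is strictly increasing in $v$.
\item[(b)] At the stationary variance $P_\infty=\frac12\bigl(\sqrt{v^2+4vs}-v\bigr)$, we have $B(P_\infty,s,v,\gamma)=c_\gamma\sqrt v$, where $c_\gamma\in(0,\infty)$ depends only on $\gamma$.
\end{enumerate}
\end{corollary}

\section{Discussion}

Volatility promotes exploration because it lengthens every step of the posterior mean, and a stopping rule can always be oriented so that no step hurts it. This one observation replaces the Bellman equation, the convexity argument, Jensen's inequality, and the backward inductions of the original proof. It also removes the need to pass from finite to infinite horizons, and it does not require an optimal rule to exist.

Like the theorem it reproves, our result concerns the retirement index of a single arm with known noise parameters. That arm is pulled in every period until retirement, so the index is the same whether or not idle arms drift. We make no claim about the Whittle index or the optimal policy for several restless arms. It also matters that Theorem~\ref{thm:s} holds $P$ fixed. By Corollary~\ref{cor:extra}(b), at the stationary variance of a continually observed arm, the extra uncertainty caused by stochasticity exactly cancels its direct effect on the bonus.

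\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

Nothing is observed before the first pull, so a stopping time is either identically $0$ or always at least $1$. Subtracting $\lambda/(1-\gamma)$ from both sides of \eqref{eq:retire} shows that the index is the least $\lambda$ such that
\begin{equation}\label{eq:breakeven}
  \E\sum_{n=1}^{T}\gamma^{n-1}(r_n-\lambda)\le0
  \qquad\text{for every stopping time }T\ge1 .
\end{equation}
Equivalently,
\begin{equation}\label{eq:ratio}
  \lambda(m,P,s,v,\gamma)=\sup_{T\ge1}\
  \frac{\E\sum_{n=1}^{T}\gamma^{n-1}r_n}{\E\sum_{n=1}^{T}\gamma^{n-1}} .
\end{equation}
Since $\E|r_n|=O(\sqrt n)$ and $\sigma_k^2\le Q_k\le P+kv$, discounting makes every series below absolutely integrable, uniformly in $T$. The suprema are therefore finite, and sums and expectations may be interchanged.

\subsection{Proof of Proposition~\ref{prop:formula}}

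\begin{proof}
\emph{Change of variables.}
Given $r_{1:k-1}$, the error $Z_k$ in \eqref{eq:walk} is standard normal, so the $Z_k$ are independent standard normals. The vectors $r_{1:n}$ and $Z_{1:n}$ determine each other by \eqref{eq:kalman} and \eqref{eq:walk}. The stopping times in \eqref{eq:ratio} are thus exactly the variables $T=\tau(Z)$ with $\tau$ a rule.

The event $\{T\ge n\}$ is determined by $r_{1:n-1}$, and $\E[r_n\mid r_{1:n-1}]=m_{n-1}=m+\sum_{k<n}\sigma_kZ_k$. Hence
\[
  \E\sum_{n=1}^{T}\gamma^{n-1}r_n
  =m\,\E\sum_{n=1}^{T}\gamma^{n-1}
   +\sum_{k\ge1}\sigma_k\,\E\Bigl[Z_k\sum_{n=k+1}^{T}\gamma^{n-1}\Bigr],
\]
and \eqref{eq:ratio} becomes
\begin{equation}\label{eq:linear}
  \lambda(m,P,s,v,\gamma)=m+\sup_\tau\ \sum_{k\ge1}w_k(\tau)\,\sigma_k .
\end{equation}

\emph{Change of sign.}
Fix a rule $\tau$ and choose constants $e_k\in\{-1,1\}$ with $e_kw_k(\tau)=|w_k(\tau)|$. Then
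\[
  \tilde\tau(y)=\tau(e_1y_1,\,e_2y_2,\,\dots)
\]
is also a rule. The sequence $\tilde Z=(e_kZ_k)_{k\ge1}$ has the same law as $Z$, and we have $\tilde\tau(Z)=\tau(\tilde Z)$ and $Z_k=e_k\tilde Z_k$. Substituting these two identities into \eqref{eq:weights} gives
\[
  w_k(\tilde\tau)=e_kw_k(\tau)=|w_k(\tau)|\qquad\text{for all }k .
\]
So each sum in \eqref{eq:formula} occurs among the sums in \eqref{eq:linear}. Since also $w_k\sigma_k\le|w_k|\sigma_k$, the two suprema are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:s}}

\begin{proof}
We follow \citet[Lemma~1]{yao2006}, as does \citet{piray2026}. Let $\lambda$ be the index at stochasticity $s$. Let the $\eta_n\sim\N(0,s'-s)$ be independent of each other and of the arm, so that $r'=r+\eta$ is the reward sequence of an arm with stochasticity $s'$. Take any rule $\tau$ and put $T=\tau(r+\eta)$. Because $\eta_n$ is centered and independent of $\{T\ge n\}$,
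\[
  \E\sum_{n=1}^{T}\gamma^{n-1}(r'_n-\lambda)
  =\E\sum_{n=1}^{T}\gamma^{n-1}(r_n-\lambda).
\]
For each fixed sequence $h$, the variable $\tau(r+h)$ is a stopping time of $r$. Conditioning on $\eta$ and applying \eqref{eq:breakeven} therefore shows that the right side is at most $0$. Thus $\lambda$ satisfies \eqref{eq:breakeven} for $r'$ as well, and the index at $s'$ is at most $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:v}}

\begin{proof}
The functions $q\mapsto sq/(q+s)$ and $q\mapsto q/\sqrt{q+s}$ are increasing on $[0,\infty)$. Since $Q_1=P+v$ and $Q_{k+1}=v+sQ_k/(Q_k+s)$, every $Q_k$ is nondecreasing in $P$ and $v$, and hence so is every $\sigma_k$. Apply \eqref{eq:formula}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:extra}}

\begin{proof}
The rule that stops at time $2$ if $Z_1>0$, and at time $1$ otherwise, has $w_1>0$. So $B>0$ whenever $v>0$.

(a) Put $M=\max(P,s)$. Every $P_k$ is at most $M$ and is nondecreasing in $v$. Both factors in
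\[
  \frac{\sigma_k^2}{M+v}=\frac{Q_k}{Q_k+s}\left(1-\frac{M-P_{k-1}}{M+v}\right)
\]
are therefore nonnegative and nondecreasing in $v$. By \eqref{eq:formula}, $B/\sqrt{M+v}$ is nondecreasing in $v$. It is positive for $v>0$, so $B$ is strictly increasing.

(b) The number $P_\infty$ solves $P^2+vP=vs$ and is thus a fixed point of the variance recursion in \eqref{eq:kalman}. Starting from it, $\sigma_k^2=Q_k-P_k=v$ for all $k$. Now \eqref{eq:formula} gives the claim with $c_\gamma=\sup_\tau\sum_k|w_k(\tau)|$.
\end{proof}

\end{document}
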